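# A counting proof of the complete eigenvector theorem for dual quaternion Hermitian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm EDDCAM-EA of Chen and Zhang diagonalizes the dual complex adjoint of a dual quaternion Hermitian matrix and orthogonalizes the resulting vectors, one eigenvalue at a time. Their main theorem states that the output is a complete eigenvector set. We prove this, for every Hermitian matrix and every unitary diagonalization of its adjoint, by a short dimension count. The proof uses neither the spectral theorem for dual quaternion matrices nor the pairing of eigenvectors of the adjoint. For the particular diagonalization used by the algorithm, we also show that the output is a unitary matrix. Independently, we revisit their theorem on Aitken extrapolation of the power method. We prove its eigenvalue assertion under the original hypotheses and give a counterexample to its eigenvector assertion. We recover the latter, for sign-corrected iterates, when the standard part of the matrix is semidefinite.

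**Keywords:** dual quaternion Hermitian matrix · dual complex adjoint matrix · eigenvector · Aitken extrapolation

## 1 Introduction

Dual quaternion Hermitian matrices arise as adjacency and Laplacian matrices in multi-agent formation control [8, 10], where their eigenvalues carry information about the formation.

Qi and Luo [9] proved that these matrices are unitarily diagonalizable, and Gutin [6] had treated matrices of dual numbers. Cui and Qi [4] developed a power method, and Qi and Cui [8] computed all eigenpairs through supplement matrices. Chen and Zhang [3] extended the complex adjoint matrix [7, 13] to dual quaternions. Yao, Hou and Feng [12] showed that this adjoint detects unitary similarity.

In [2], Chen and Zhang used the adjoint to design EDDCAM-EA, which works even when distinct eigenvalues share a standard part. We regard its correctness, [2, Theorem 5], as the main theorem of that paper. Their proof is the only earlier one known to us. It first attaches two orthogonal eigenvectors of the adjoint to each dual quaternion eigenvector [2, Theorem 1]. It then invokes the theorem of Qi and Luo to obtain the multiplicities [2, Corollary 1]. Finally, a rank argument for adjoint matrices shows that the orthogonalization retains enough vectors.

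We show that the multiplicities need not be known beforehand. Suppose that the $i$-th eigenvalue contributes $t_i$ input vectors and $m_i$ output vectors. The standard parts of all outputs are orthonormal, so $\sum m_i\le n$. A comparison of complex dimensions gives $t_i\le 2m_i$. Since $\sum t_i=2n$, equality holds throughout.

The inequality $t_i\le 2m_i$ is the content of the rank argument in [2], and here it takes two sentences. The orthogonality comes from the identity $(\lambda-\mu)\mathbf x^*\mathbf y=0$, which Qi and Luo [9, Proposition 3.5] used for eigenvalues with different standard parts. The simplification is to apply this identity to all distinct eigenvalues and let the count replace the spectral theorem. A related recovery of eigenspaces by orthonormalization, for real embeddings of complex unitary matrices, appears in [5].

Our contributions are as follows.

(i) We give a self-contained counting proof of [2, Theorem 5] in full generality (Theorem 1).

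(ii) We show that the outputs are orthonormal across different eigenvalues for the diagonalization prescribed in [2] (Corollary 1). This can fail for other diagonalizations (Example 1).

(iii) We treat the other new result of [2] on convergence, its Theorem 3 on Aitken extrapolation. We prove the eigenvalue assertion under its original hypotheses, and the eigenvector assertion for sign-corrected iterates under an additional sign condition (Theorem 2). As originally stated, the eigenvector assertion is false (Example 2).

Sections 2 and 3 fix the notation and introduce the adjoint. Section 4 proves the main theorem. Section 5, which is independent of Section 4, concerns Aitken extrapolation. Section 6 concludes.

## 2 Preliminary

### 2.1 Dual numbers and dual quaternions

Let $\mathbb Q$ denote the quaternions, and let $\varepsilon$ be a central symbol with $\varepsilon^2=0$. The expressions $a=a_{st}+a_{\mathcal I}\varepsilon$ with coefficients in $\mathbb R$, $\mathbb C$ and $\mathbb Q$ form the rings $\mathbb D$, $\mathbb{DC}$ and $\hat{\mathbb Q}$, respectively. We call $a_{st}$ the *standard part* and $a_{\mathcal I}$ the *dual part*. Conjugation acts on both parts. The same notation applies to vectors and matrices.

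A scalar or vector is *appreciable* if its standard part is nonzero. A scalar is invertible exactly when it is appreciable. Dual numbers, that is, elements of $\mathbb D$, commute with all dual quaternions.

### 2.2 Dual quaternion matrices

Scalars act on column vectors from the right. In particular, a quaternion subspace of $\mathbb Q^n$ of dimension $m$ is a complex vector space of dimension $2m$. For an appreciable $\mathbf x\in\hat{\mathbb Q}^n$, the norm $\|\mathbf x\|_2=\sqrt{\mathbf x^*\mathbf x}$ is an invertible dual number. A square matrix with invertible standard part is invertible, since
$$(X+Y\varepsilon)^{-1}=X^{-1}-X^{-1}YX^{-1}\varepsilon .$$

Let $\hat{\mathbb H}^n$ be the set of $\hat{\mathbf Q}\in\hat{\mathbb Q}^{n\times n}$ with $\hat{\mathbf Q}^*=\hat{\mathbf Q}$. If $\hat{\mathbf Q}\mathbf x=\mathbf x\mu$ and $\mathbf x$ is appreciable, then $\mathbf x$ is an *eigenvector* for the (right) *eigenvalue* $\mu$. A *complete eigenvector set* consists of $n$ eigenvectors that are the columns of an invertible matrix $\hat{\mathbf W}$.

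Such a set accounts for all eigenvalues and their multiplicities. Indeed, let $\hat{\mathbf Q}\hat{\mathbf W}=\hat{\mathbf W}\operatorname{diag}(\mu_1,\dots,\mu_n)$ with $\mu_p\in\mathbb D$, and let $\hat{\mathbf W}\mathbf c$ be an eigenvector for $\mu$. Then $\mu_pc_p=c_p\mu$, so $\mu=\mu_p$ whenever $c_p$ is appreciable. Hence $\mu$ is among the $\mu_p$, and the standard part of the eigenvector lies in the span of the standard parts of the columns with $\mu_p=\mu$.

## 3 Dual Complex Adjoint Matrix

Write $\hat{\mathbf Q}=A+B\mathbf j$ and $\mathbf v=\mathbf a+\mathbf b\mathbf j$, where $A,B,\mathbf a,\mathbf b$ have entries in $\mathbb{DC}$. Following [2, 3], define
$$\mathcal J(\hat{\mathbf Q})=\begin{bmatrix}A&B\\-\overline B&\overline A\end{bmatrix},\qquad \mathcal F(\mathbf v)=\begin{bmatrix}\mathbf a\\-\overline{\mathbf b}\end{bmatrix}.$$
The map $\mathcal F:\hat{\mathbb Q}^n\to\mathbb{DC}^{2n}$ is an additive bijection that acts separately on standard and dual parts. We need only the following identities, which are classical for quaternion matrices [7, 13].

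**Lemma 1.** *For $\hat{\mathbf Q}\in\hat{\mathbb Q}^{n\times n}$, $\mathbf v\in\hat{\mathbb Q}^n$ and $z\in\mathbb{DC}$,*
$$\mathcal F(\mathbf vz)=\mathcal F(\mathbf v)z,\qquad \mathcal F(\hat{\mathbf Q}\mathbf v)=\mathcal J(\hat{\mathbf Q})\mathcal F(\mathbf v),\qquad \mathcal J(\hat{\mathbf Q}^*)=\mathcal J(\hat{\mathbf Q})^*.$$

*Proof.* Since $\mathbf jz=\overline z\mathbf j$, we have
$$\mathbf vz=\mathbf az+\mathbf b\overline z\,\mathbf j,\qquad \hat{\mathbf Q}\mathbf v=(A\mathbf a-B\overline{\mathbf b})+(A\mathbf b+B\overline{\mathbf a})\mathbf j,\qquad \hat{\mathbf Q}^*=A^*-B^T\mathbf j .$$
Substitute these into the definitions. ∎

## 4 Computing All Eigenpairs

### 4.1 The main theorem

EDDCAM-EA uses the following Gram–Schmidt procedure [2, Algorithm 4].

> **Algorithm 1** (Orthogonalization).
> **Input:** appreciable vectors $\mathbf v_1,\dots,\mathbf v_t\in\hat{\mathbb Q}^n$.
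> Start with an empty list. For $j=1,\dots,t$, compute
> $$\mathbf r=\mathbf v_j-\sum_{\mathbf w\text{ in the list}}\mathbf w(\mathbf w^*\mathbf v_j),$$
> and append $\mathbf r/\|\mathbf r\|_2$ to the list if $\mathbf r$ is appreciable.
> **Output:** the final list.

**Lemma 2.** *The outputs of Algorithm 1 are orthonormal and are right linear combinations of the inputs. The standard part of each input lies in the quaternion span of the standard parts of the outputs.*

*Proof.* If the current list is orthonormal and consists of combinations of inputs, then $\mathbf r$ is such a combination and is orthogonal to the list. The first assertion follows by induction. For the second, take standard parts in $\mathbf v_j=\sum\mathbf w(\mathbf w^*\mathbf v_j)+\mathbf r$. Here $\mathbf r$ is either a multiple of the new output or has zero standard part. ∎

We now state [2, Theorem 5]. As there, each diagonal block collects all occurrences of one eigenvalue. Different eigenvalues may have the same standard part.

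**Theorem 1.** *Let $\hat{\mathbf Q}\in\hat{\mathbb H}^n$ and $\hat P=\mathcal J(\hat{\mathbf Q})$. Let $\hat U$ be any unitary dual complex matrix such that*
$$\hat U^*\hat P\hat U=\operatorname{diag}(\lambda_1I_{t_1},\dots,\lambda_lI_{t_l}),$$
*where the $\lambda_i$ are distinct. Let $\mathbf u^i_1,\dots,\mathbf u^i_{t_i}$ be the columns of $\hat U$ in the $i$-th block, and put $\mathbf v^i_j=\mathcal F^{-1}(\mathbf u^i_j)$. Apply Algorithm 1 to $\mathbf v^i_1,\dots,\mathbf v^i_{t_i}$, and call the outputs $\mathbf w^i_1,\dots,\mathbf w^i_{m_i}$.*

*Then these outputs are orthonormal eigenvectors of $\hat{\mathbf Q}$ for $\lambda_i$, and $m_i=t_i/2$. Together, the vectors $\mathbf w^i_j$ form a complete eigenvector set of $\hat{\mathbf Q}$.*

*Proof.* The $\lambda_i$ are diagonal entries of a Hermitian matrix, so they are dual numbers and commute with all scalars. By Lemma 1, $\hat P\mathbf u^i_j=\mathbf u^i_j\lambda_i$ gives $\hat{\mathbf Q}\mathbf v^i_j=\mathbf v^i_j\lambda_i$. This equation passes to right linear combinations. By Lemma 2, the outputs of block $i$ are therefore orthonormal eigenvectors for $\lambda_i$. It remains to count them.

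If $\mathbf x$ and $\mathbf y$ are outputs of different blocks $i$ and $h$, then
$$(\lambda_i-\lambda_h)\,\mathbf x^*\mathbf y=(\hat{\mathbf Q}\mathbf x)^*\mathbf y-\mathbf x^*(\hat{\mathbf Q}\mathbf y)=0. \tag{1}$$
As $\lambda_i\ne\lambda_h$, the scalar $\mathbf x^*\mathbf y$ is not invertible, which means that $\mathbf x_{st}^*\mathbf y_{st}=0$. Thus the standard parts of all outputs are orthonormal in $\mathbb Q^n$, and $\sum_i m_i\le n$.

The standard parts of $\mathbf v^i_1,\dots,\mathbf v^i_{t_i}$ are independent over $\mathbb C$, because $\mathcal F$ maps them to columns of the unitary matrix $\hat U_{st}$. By Lemma 2 they lie in a quaternion subspace of dimension $m_i$, so $t_i\le 2m_i$. Hence
$$2n=\sum_i t_i\le 2\sum_i m_i\le 2n .$$
It follows that $m_i=t_i/2$ for every $i$. The matrix $\hat{\mathbf W}$ of all outputs is therefore square with unitary standard part, and so it is invertible. ∎

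### 4.2 The diagonalization used by the algorithm

Theorem 1 takes $\hat U$ as given. For completeness we recall how EDDCAM-EA obtains it [2, Theorem 4]. This is the usual first-order perturbation construction, also used in [6, 9].

Write $\hat P=P_1+P_2\varepsilon$. Diagonalize the complex Hermitian matrix $P_1$, and then diagonalize the compression of $P_2$ to each eigenspace of $P_1$. This gives a complex unitary matrix $S$ with
$$S^*P_1S=D=\operatorname{diag}(a_p),\qquad S^*P_2S=C=(c_{pq}),$$
where $c_{pq}=0$ whenever $p\neq q$ and $a_p=a_q$. Put
$$\hat U=S(I+T\varepsilon),\qquad T_{pq}=\begin{cases}c_{pq}/(a_q-a_p),&a_p\ne a_q,\\0,&a_p=a_q.\end{cases}\tag{2}$$
Then $T^*=-T$, so $\hat U$ is unitary, and
$$\hat U^*\hat P\hat U=D+(C+DT-TD)\varepsilon=\operatorname{diag}(a_p+c_{pp}\varepsilon).$$
A permutation of the columns groups equal eigenvalues.

For this choice of $\hat U$, the conclusion of Theorem 1 can be strengthened.

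**Corollary 1.** *If $\hat U$ in Theorem 1 is given by (2), up to the order of its columns, then $\hat{\mathbf W}$ is unitary.*

*Proof.* For real $a$, let $M_a$ be the set of vectors $\mathbf x+\mathbf y\varepsilon$ with $\mathbf x$ in the kernel and $\mathbf y$ in the range of $\hat{\mathbf Q}_{st}-aI$. This set is closed under right linear combinations with quaternion coefficients. The kernel and the range are orthogonal, so inner products within $M_a$ have zero dual part.

By (2), column $q$ of $\hat U$ has its standard part in the kernel and its dual part in the range of $P_1-a_qI$. By Lemma 1, the inputs of block $i$ thus lie in $M_a$, where $a=\lambda_{i,st}$. Inductively, all coefficients and norms used by Algorithm 1 have zero dual part, and the outputs also lie in $M_a$.

Consider two outputs from different blocks. If their eigenvalues have the same standard part, their inner product has zero dual part, and its standard part vanishes by the proof of Theorem 1. Otherwise $\lambda_i-\lambda_h$ is invertible, and the inner product vanishes by (1). ∎

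In particular, the unitary diagonalization of Qi and Luo [9, Theorem 4.1] follows from our argument and the complex spectral theorem.

**Example 1.** Corollary 1 does not extend to every $\hat U$. Let $\hat{\mathbf Q}=\operatorname{diag}(\varepsilon,2\varepsilon)$, so that $\hat P=\operatorname{diag}(\varepsilon,2\varepsilon,\varepsilon,2\varepsilon)$. In terms of the coordinate vectors of $\mathbb C^4$, take
$$\hat U=[\,\mathbf e_1+\mathbf e_2\varepsilon,\ \ \mathbf e_3,\ \ \mathbf e_4,\ \ \mathbf e_2-\mathbf e_1\varepsilon\,].$$
This matrix is unitary, and $\hat U^*\hat P\hat U=\operatorname{diag}(\varepsilon I_2,2\varepsilon I_2)$. The two outputs are $(1,\varepsilon)^T$ and $(0,-\mathbf j)^T$. They form a complete eigenvector set, but their inner product is $-\mathbf j\varepsilon\neq0$.

## 5 Aitken Extrapolation of the Power Method

The Aitken transform [1] of a real or quaternion sequence $x_k$ is
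$$y_k=x_k-(x_{k+1}-x_k)^2\,(x_{k+2}-2x_{k+1}+x_k)^{-1}.$$
We call a sequence $x_k\to x$ *accelerated* if $y_k$ is defined for all large $k$ and $|y_k-x|/|x_k-x|\to0$. We also use this term if $x_k=x$ for all large $k$, in which case there is nothing to extrapolate.

The use of this transform with the power method is classical [11]. Powers of dual numbers, however, produce errors of the form $k\theta^k$, which [2, Lemma 3] does not cover. The next lemma allows such terms.

**Lemma 3.** *Let $r_1,\dots,r_m\in(0,1)$, and let $\Phi$ be a quaternion-valued real analytic function near $0\in\mathbb R^{2m}$. If*
$$x_k=\Phi(r_1^k,kr_1^k,\dots,r_m^k,kr_m^k)$$
*for all large $k$, then $x_k$ converges to $\Phi(0)$ and is accelerated.*

*Proof.* Put $r=\max_j r_j$ and $e_k=x_k-\Phi(0)$. For large $k$, the Taylor series of $\Phi$ converges absolutely at the given point. A monomial of degree $N\geq1$ contributes a multiple of $k^b\theta^k$, where $b\le N$ and $0<\theta\le r^N$. Hence only finitely many monomials have base $\theta$ above any positive bound, and
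$$e_k=\sum_\theta p_\theta(k)\,\theta^k$$
with polynomials $p_\theta$. If all $p_\theta$ vanish, then $e_k=0$ for large $k$.

Otherwise, let $\theta$ be the largest base with $p_\theta\ne0$, and let $ck^b$ be the leading term of $p_\theta$. Choose $N$ with $r^N<\theta$. The monomials of degree at least $N$ contribute $O((kr^k)^N)=o(\theta^k)$. The remaining monomials are finite in number and include all those with base at least $\theta$. Therefore $e_k=(c+o(1))g_k$, where $g_k=k^b\theta^k$.

Since $g_{k+1}/g_k\to\theta$, the first and second differences of $x_k$ are
$$\big((\theta-1)c+o(1)\big)g_k\qquad\text{and}\qquad\big((\theta-1)^2c+o(1)\big)g_k .$$
The term subtracted in the Aitken transform is thus $(c+o(1))g_k$, and $y_k-\Phi(0)=o(g_k)$. ∎

Up to a shift of index, the power method [4] generates
$$\mathbf v^{(k+1)}=\frac{\hat{\mathbf Q}\mathbf v^{(k)}}{\|\hat{\mathbf Q}\mathbf v^{(k)}\|_2},\qquad \lambda^{(k)}=(\mathbf v^{(k)})^*\hat{\mathbf Q}\mathbf v^{(k)} .$$

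**Theorem 2.** *Let $\hat{\mathbf Q}\in\hat{\mathbb H}^n$ have orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_n$ with eigenvalues $\mu_1,\dots,\mu_n\in\mathbb D$. Assume that $\mu_1=\dots=\mu_d$, that $\mu_{1,st}\ne0$, and that $|\mu_{j,st}|<|\mu_{1,st}|$ for $j>d$. Let $\mathbf v^{(0)}=\sum_j\mathbf u_j\alpha_j$ be a unit vector with $\alpha_j$ appreciable for some $j\le d$. Put $s=\operatorname{sgn}(\mu_{1,st})$.*

*(i) We have $\lambda^{(k)}\to\mu_1$, and the standard and dual parts of $\lambda^{(k)}$ are accelerated.*

*(ii) We have*
$$s^k\mathbf v^{(k)}\to\sum_{j\le d}\mathbf u_j\alpha_j\Big/\sqrt{\sum_{j\le d}\alpha_j^*\alpha_j}\,.$$
*If, in addition, $s\mu_{j,st}\ge0$ for all $j$, then the standard and dual parts of every entry of $s^k\mathbf v^{(k)}$ are accelerated. This condition holds whenever $\hat{\mathbf Q}_{st}$ is semidefinite.*

*Proof.* Put $\tau_j=\mu_j/\mu_1$ and $c_j=\alpha_j^*\alpha_j\in\mathbb D$. Normalizing $\hat{\mathbf Q}^k\mathbf v^{(0)}=\mu_1^k\sum_j\mathbf u_j\alpha_j\tau_j^k$ gives
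$$\lambda^{(k)}=\frac{\sum_j\mu_jc_j\tau_j^{2k}}{\sum_jc_j\tau_j^{2k}},\qquad s^k\mathbf v^{(k)}=\frac{\sum_j\mathbf u_j\alpha_j\tau_j^k}{\sqrt{\sum_jc_j\tau_j^{2k}}}. \tag{3}$$
For a dual number $\tau=r+r'\varepsilon$, we have $\tau^k=r^k+(r'/r)kr^k\varepsilon$ if $r\ne0$, and $\tau^k=0$ for $k\ge2$ if $r=0$. Thus $\tau_j^k\to0$ for $j>d$, while $\tau_j=1$ for $j\le d$. This gives both limits.

The sum $\sum_jc_j\tau_j^{2k}$ tends to a dual number with positive standard part. Inversion and the square root are real analytic near such a number. By (3), both parts of $\lambda^{(k)}$ have the form required in Lemma 3, with the nonzero numbers $\tau_{j,st}^2$, $j>d$, as the $r_j$. Under the sign condition, the nonzero numbers $\tau_{j,st}$, $j>d$, lie in $(0,1)$. Lemma 3 then applies to the entries of $s^k\mathbf v^{(k)}$ as well. ∎

Part (i) is the eigenvalue assertion of [2, Theorem 3]. Part (ii) differs from its eigenvector assertion in two ways, and neither change can simply be dropped. First, the factor $s^k$ is applied before extrapolation. Without it, the $1\times1$ matrix $(-1)$ gives the iterates $(-1)^k$, whose Aitken transform is $0$. Second, we impose a sign condition, for the following reason.

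**Example 2.** Let
$$\hat{\mathbf Q}=\begin{bmatrix}2&0&0\\0&0&1\\0&1&0\end{bmatrix},\qquad \mathbf v^{(0)}=\frac1{\sqrt{42}}\begin{bmatrix}1\\4\\5\end{bmatrix}.$$
The eigenvalues are $2,1,-1$, and all hypotheses of [2, Theorem 3] hold with $s=1$. The second entry of $\mathbf v^{(k)}$ is
$$x_k=\frac{\beta_k}{\sqrt{4^k+41}}=\beta_k\Big(2^{-k}-\tfrac{41}{2}\,8^{-k}+O(32^{-k})\Big),$$
where $\beta_k=4$ for even $k$ and $\beta_k=5$ for odd $k$. For even $k$, the terms of order $2^{-k}$ cancel in the second difference, and
$$x_{k+1}-x_k\sim-\tfrac32\,2^{-k},\qquad x_{k+2}-2x_{k+1}+x_k\sim-\tfrac{1845}{32}\,8^{-k}.$$
Hence $y_k\sim\frac8{205}\,2^k$ along even $k$. The power iterates converge, but the extrapolated vectors are unbounded.

## 6 Conclusions

The correctness of EDDCAM-EA follows from the single chain $2n=\sum t_i\le2\sum m_i\le2n$. The doubling of eigenvalues in the adjoint and the diagonalizability of dual quaternion Hermitian matrices, on which the earlier proof relied, become consequences of the argument. With the diagonalization (2), the algorithm returns a unitary eigenvector matrix in exact arithmetic. Under the hypotheses of Theorem 2, Aitken extrapolation accelerates the eigenvalue estimates of the power method. It also accelerates the sign-corrected eigenvector estimates when the standard part is semidefinite, but it can make them diverge otherwise.

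## References

[1] A. C. Aitken, On Bernoulli's numerical solution of algebraic equations, *Proc. Roy. Soc. Edinburgh* 46 (1926), 289–305.

[2] Y. Chen and L. Zhang, Improved power methods for computing eigenvalues of dual quaternion Hermitian matrices, arXiv:2505.15584 (2025).

[3] Y. Chen and L. Zhang, Dual complex adjoint matrix and applications to hand-eye calibration and multi-agent formation control, *J. Sci. Comput.* 104 (2025).

[4] C. Cui and L. Qi, A power method for computing the dominant eigenvalue of a dual quaternion Hermitian matrix, *J. Sci. Comput.* 100 (2024), 21.

[5] S. Günther and N. A. Petersson, Recovering complex unitary eigenspaces from real-valued embeddings, arXiv:2605.19041 (2026).

[6] R. Gutin, Generalisations of singular value decomposition to dual-numbered matrices, arXiv:2007.09693 (2020).

[7] T. A. Loring, Factorization of matrices of quaternions, arXiv:1107.0500 (2011).

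[8] L. Qi and C. Cui, Eigenvalues of dual Hermitian matrices with application in formation control, arXiv:2403.10308 (2024).

[9] L. Qi and Z. Luo, Eigenvalues and singular values of dual quaternion matrices, *Pac. J. Optim.* 19 (2023), 257–272; arXiv:2111.12211.

[10] L. Qi, X. Wang and Z. Luo, Dual quaternion matrices in multi-agent formation control, *Commun. Math. Sci.* 21 (2023), 1865–1874.

[11] J. H. Wilkinson, *The Algebraic Eigenvalue Problem*, Clarendon Press, Oxford, 1965.

[12] C. Yao, B. Hou and X. Feng, Unitary similarity for dual complex matrices and dual quaternion matrices, arXiv:2610.30060 (2026).

[13] F. Zhang, Quaternions and matrices of quaternions, *Linear Algebra Appl.* 251 (1997), 21–57.
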